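\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,boxed,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\SetKwInput{Input}{input}
\SetKwInput{Output}{output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Relative-Interior Solutions for Totally Unimodular and Generalized Network Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dlask and Savchynskyy showed that an optimal primal-dual pair for the linear assignment problem can be turned, in linear time, into a point in the relative interior of the dual optimal set. We extend this result to every linear program with a totally unimodular matrix, and to the primal side as well. The $n\times m$ matrix is preprocessed once in polynomial time, independently of the costs and the right-hand side. After that, any optimal pair, given with its slacks, is moved to the relative interior in $O(m+n)$ time. Assignment and network flow problems need no preprocessing. We also treat arbitrary real matrices with at most two nonzeros per column. For these, we reduce the task in linear time to negative-cycle detection, which gives an almost-linear randomized algorithm. Negative-cycle detection cannot be avoided there, and with three nonzeros per column the task is as hard as general linear programming.
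\end{abstract}

\section{Introduction}

A linear program (LP) often has many optimal solutions. Those in the \emph{relative interior} of the optimal set carry the most information, since an inequality is active at such a solution only if it is active at every optimum. They show which variables can be positive in an optimal solution, and they are the preferred block updates in block-coordinate ascent~\cite{WPD}. Combinatorial solvers usually return a point on the boundary, so one would like to repair their output at little extra cost.

For the \emph{linear assignment problem} (LAP), Dlask and Savchynskyy~\cite[Theorem~4]{DS} do this in linear time. From an optimal assignment and any optimal dual solution, they obtain a dual solution in the relative interior. The matrix of the LAP has two special properties: it is totally unimodular, and it has two nonzeros per column. We ask what can be done when only one of them is assumed.

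\paragraph{Related Work}
The algorithm of~\cite{DS} finds the edges that lie in perfect matchings by computing strongly connected components, following~\cite{Regin,Tassa}, and then shifts the dual variables one component at a time. A reduction extends it to the incomplete LAP~\cite[Theorem~5]{DS}. Similar arguments are known for potentials in directed graphs~\cite[Section~3]{OV} and for two-variable inequalities with coefficients $\pm1$~\cite{LM}.

For a general LP, a relative-interior point can be found by solving one auxiliary LP~\cite{FRT}. For totally unimodular matrices, this can be done by the algorithm of Tardos~\cite{Tardos} or by interior-point methods, whose bounds involve the cost of matrix multiplication~\cite{CLS}. We know of no earlier linear-time bound for this class, even with preprocessing. Our main tool is Seymour's decomposition theorem~\cite{Seymour}. Passing flows between the parts of this decomposition is an established technique, used by Truemper~\cite{TruemperFlow} for maximum flows and shortest routes and by Aprile and Fiorini~\cite{AF} for extended formulations. The arrangement of the parts in a tree is due to Dinitz and Kortsarz~\cite{DK}.

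With two nonzeros per column, the dual constraints have two variables each. The role of cycles in such systems goes back to Shostak~\cite{Shostak} and to Aspvall and Shiloach~\cite{AS}. For $m$ inequalities in $n$ variables, Fukuda and Szedl\'ak~\cite{FS} determine the dimension of the solution set in $O(mn^2\log m)$ time, without being given a solution.

\paragraph{Contribution}
Our main result, Theorem~\ref{th:main}, extends the linear-time bound of~\cite{DS} to all totally unimodular programs and returns relative-interior solutions of both the primal and the dual. For integral input, the output has a common denominator of polynomial magnitude. The algorithm uses a decomposition of the matrix, which takes polynomial rather than linear time to find in general. It is found only once for each matrix, and for the LAP it is just the input graph.

Our second result, Theorem~\ref{th:gain}, covers all matrices with at most two nonzeros per column and needs no preprocessing. Together with a recent shortest-path algorithm~\cite{HLLZ}, it gives almost-linear time on a real RAM with logarithms and exponentials. Proposition~\ref{pr:limits} shows the obstacles to improving either the time or the number of nonzeros.

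\paragraph{Structure of the Paper}
Section~\ref{se:lp} reduces the task to finding two directions of maximal support. Section~\ref{se:tu} computes them for totally unimodular matrices, and Section~\ref{se:gain} for matrices with two nonzeros per column. As in~\cite{DS}, an arithmetic operation or comparison takes unit time.

\section{The Linear Program and Relative-Interior Solutions}\label{se:lp}

For $A\in\R^{n\times m}$, $b\in\R^n$, and $\theta\in\R^m$, consider the primal-dual pair
\begin{subequations}\label{eq:lp}
\begin{align}
 \min\ &\theta^\top\mu & \max\ &b^\top\alpha\\
 &\mu\ge0 & &A^\top\alpha\le\theta\\
 &A\mu=b & &\alpha\in\R^n.
\end{align}
\end{subequations}
We assume that optimal solutions $\mu$ and $\alpha$ are given, and write $s=\theta-A^\top\alpha$ for the vector of \emph{slacks}. By complementary slackness, $\mu_js_j=0$ for every $j$. Let
\[
 J=\{j\mid \mu_j=s_j=0\}.
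\]
A point of a polyhedron lies in its relative interior if and only if every inequality active at that point is active on the whole polyhedron. It therefore remains to decide, for each $j\in J$, whether $\mu_j$ or $s_j$ can be made positive.

A \emph{primal direction} is a vector $g\in\R^m$ such that
\begin{equation}\label{eq:pdir}
 Ag=0,\qquad g_j\ge0\ \text{ for } j\in J,\qquad g_j=0\ \text{ whenever } s_j>0.
\end{equation}
A \emph{dual direction} is a pair $(y,z)\in\R^n\times\R^m$ such that
\begin{equation}\label{eq:ddir}
 A^\top y+z=0,\qquad z_j\ge0\ \text{ for } j\in J,\qquad z_j=0\ \text{ whenever } \mu_j>0.
\end{equation}
A primal direction is \emph{maximal} if it is positive at every $j\in J$ at which some primal direction is positive. Maximal dual directions are defined in the same way, using $z$.

\begin{proposition}\label{pr:step}
Let $g$ and $(y,z)$ be maximal directions. Let $\kappa$ be the minimum of $1$ and all positive entries of $\mu$ and $s$, and let $K=1+\max\{\|g\|_\infty,\|z\|_\infty\}$. Then
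\[
 \mu'=\mu+\frac{\kappa}{K}\,g\qquad\text{and}\qquad \alpha'=\alpha+\frac{\kappa}{K}\,y
\]
lie in the relative interiors of the primal and dual optimal sets.
\end{proposition}
\begin{proof}
The slack vector of $\alpha'$ is $s+(\kappa/K)z$. Positive entries of $\mu$ and $s$ stay positive, and zero entries do not decrease. Thus $\mu'$ and $\alpha'$ are feasible. They are optimal because $\mu'$ is complementary to $\alpha$, and $\alpha'$ to $\mu$.

If $\mu^*$ is primal optimal, then $\mu^*-\mu$ is a primal direction. Hence $\mu^*_j>0$ implies that either $\mu_j>0$, or $j\in J$ and $g_j>0$. In both cases $\mu'_j>0$, so $\mu'$ is in the relative interior. Likewise, a dual optimum $\alpha^*$ with slacks $s^*$ gives the dual direction $(\alpha^*-\alpha,s^*-s)$, so $\alpha'$ has positive slack wherever $\alpha^*$ does.
\end{proof}

\begin{proposition}\label{pr:compl}
If directions $g$ and $(y,z)$ satisfy $g_j+z_j>0$ for all $j\in J$, then both are maximal.
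\end{proposition}
\begin{proof}
Any directions $g'$ and $(y',z')$ satisfy $\sum_{j\in J}g'_jz'_j=z'^\top g'=-y'^\top Ag'=0$. All terms are non-negative, so each is zero. For $j\in J$, it follows that $g'_j>0$ forces $z_j=0$ and thus $g_j>0$. The dual case is symmetric.
\end{proof}

\section{Totally Unimodular Programs}\label{se:tu}

If $A$ is totally unimodular, then so is $[A^\top\ I]$. Both~\eqref{eq:pdir} and~\eqref{eq:ddir} then ask for a kernel vector of a totally unimodular matrix under sign restrictions. We solve this one problem and apply the solution twice.

\subsection{Unimodular Systems and Their Decomposition}

A \emph{system} is a finite indexed family of vectors, called its members. Members with different indices are kept distinct even if they are equal as vectors. A system is \emph{unimodular} if, whenever a member is a linear combination of linearly independent members, all coefficients are in $\{0,\pm1\}$. Up to linear isomorphism, these are exactly the families of columns of totally unimodular matrices~\cite[Chapter~19]{Schrijver}.

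A system is \emph{graphic} if its members can be identified with the arcs of a directed graph so that its linear relations are exactly the circulations. It is \emph{cographic} if they are exactly the tensions, i.e., the vectors with value $\pi_q-\pi_p$ on each arc $(p,q)$ for some node values $\pi$. A unimodular system is \emph{basic} if it is graphic, cographic, or of rank at most $7$. We store a basic system as the corresponding graph or, in the last case, by its coordinates in a basis.

A basic system stays basic when a member is negated, deleted, or duplicated. In the cographic case, these operations reverse, contract, and subdivide an arc, respectively.

An \emph{interface} is a system that is empty, consists of one nonzero vector, or consists of three pairwise non-parallel vectors with sum zero. We use Seymour's theorem in the following form.

\begin{theorem}[\cite{Seymour}]\label{th:seymour}
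Let $V$ be a unimodular system that is not basic. In polynomial time, one can find a partition $V=V_1\cup V_2$ and an interface $S$ of new vectors such that $\spn V_1\cap\spn V_2=\spn S$ and, for $i=1,2$, the system $V_i\cup S$ is unimodular and $|V_i|>|S|$.
\end{theorem}

The usual statement is that a regular matroid which is not graphic, cographic, or the rank-$5$ matroid $R_{10}$ is a 1-, 2-, or 3-sum of smaller regular matroids. To obtain the vectors $S$, perform this sum without deleting the common elements. The result is again regular, and a unimodular representation of it restricts to $V$, since such representations are unique up to linear isomorphism and signs. See~\cite[Chapters~19--20]{Schrijver} and~\cite{TruemperBook} for these facts and for the algorithms, including those that recover the graphs.

A \emph{decomposition} of $V$ is a tree with a basic system $E_t$, called a \emph{piece}, at each node $t$ and an interface at each edge, subject to two conditions:
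\begin{itemize}
\item[(D1)] Each member of $V$ is assigned to exactly one node. The piece $E_t$ is the disjoint union of the members assigned to $t$ and the interfaces of the edges at $t$.
\item[(D2)] For each edge, the span of the pieces on one side and the span of the pieces on the other side intersect exactly in the span of its interface.
\end{itemize}
The next lemma is a vector form of a result in~\cite{DK}.

\begin{lemma}[cf.~\cite{DK}]\label{le:tree}
A unimodular system with $N\ge1$ members has a decomposition with at most $N$ nodes and $\sum_t|E_t|=O(N)$. It can be found in polynomial time.
\end{lemma}
\begin{proof}
We use induction, keeping all new vectors in $\spn V$. A basic system needs one node. Otherwise, apply Theorem~\ref{th:seymour} and decompose the smaller systems $V_1\cup S$ and $V_2\cup S$.

We first arrange that, in each of the two trees, all members of $S$ are assigned to one node. This is an issue only if $|S|=3$. Direct each tree edge towards the side that holds at least two members of $S$, and let $t$ be a node without outgoing edges. Suppose that $v\in S$ is assigned to a node $p\ne t$. Every edge on the path from $p$ to $t$ separates $v$ from the other two members of $S$, whose sum is $-v$. By (D2), $v$ lies in the span of each interface on this path.

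In a unimodular system, parallel nonzero members are equal up to sign, and at most three directions occur in any plane. Applying this to the pieces along the path in turn, we see that $v$ equals, up to sign, a member of each of these interfaces. We may therefore reassign $v$ from $p$ to $t$. The pieces stay basic, and no span in (D2) changes.

Now join the two nodes holding $S$ by an edge with interface $S$. This edge satisfies (D2). Consider an old edge, say in the first tree, whose sides span $X$ and $Y$, with $S$ assigned on the side of $Y$. If $x\in X$ can be written as $y+v$ with $y\in Y$ and $v\in\spn V_2$, then $v\in\spn V_1\cap\spn V_2=\spn S\subseteq Y$. Hence $X\cap(Y+\spn V_2)=X\cap Y$, and (D2) is preserved.

Finally, a non-basic system has $N\ge8$. The sizes $N_1,N_2<N$ of the smaller systems satisfy $N_1+N_2\le N+6$, and therefore $\max\{1,N_1-6\}+\max\{1,N_2-6\}\le N-6$. By induction, the tree has at most $\max\{1,N-6\}$ nodes. Each edge contributes at most six to $\sum_t|E_t|$.
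\end{proof}

\subsection{Dependencies in a Single Piece}

A \emph{list} over a system $V$ is a subset of the $2|V|$ signed members $+v$ and $-v$, $v\in V$. A \emph{dependency} of a list $U$ is a vector $f\in\R_{\ge0}^U$ with $\sum_{u\in U}f_uu=0$. Let $U^\circ$ be the set of $u\in U$ such that $f_u>0$ for some dependency $f$.

A \emph{circuit} is a minimal non-empty support of a dependency. Its proper subsets are linearly independent, so in a unimodular system its members sum to zero. The indicator vectors of the circuits generate the cone of dependencies, being its extreme rays.

\begin{lemma}\label{le:basic}
For a list $U$ over a basic system $E$, each of the following takes $O(|E|)$ time.
\begin{itemize}
\item[(a)] Compute $U^\circ$.
\item[(b)] Given $u\in U^\circ$, find a circuit containing $u$.
\item[(c)] Given integers $\ell_u\ge0$ that vanish outside $U^\circ$ and have sum $\sigma$, find an integral dependency $f$ with $\ell_u\le f_u\le3\sigma$ for all $u$. For one prescribed member $u_0$ with $\ell_{u_0}=0$, we may also require $f_{u_0}\le\sigma$.
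\end{itemize}
\end{lemma}
\begin{proof}
The list $U$ is itself a basic system of the same type as $E$, and its representation is obtained in linear time.

\emph{Graphic case.} Dependencies are non-negative circulations. Thus $U^\circ$ consists of the arcs inside strongly connected components, and circuits are simple directed cycles. For (c), treat each component separately. If it contains the arc $u_0$, write $u_0=(p,q)$; otherwise let $p=q$ be any of its nodes. Start from the flow $\ell$, whose total excess is at most $\sigma$. Send all excesses to $p$ along an in-tree, then to $q$ along $u_0$ if $p\neq q$, and then to the deficits along an out-tree. Each tree is handled in one traversal, and neither tree contains $u_0$.

\emph{Cographic case.} Dependencies are non-negative tensions, so $U^\circ$ consists of the arcs between different strongly connected components. For (b), let $u=(p,q)$ and let $X$ be the set of nodes reachable from $q$. Delete $X$ and let $Y$ be the weakly connected component containing $p$. Every arc between $Y$ and its complement leads from $Y$ to $X$. Within the weak component of the original graph that contains $u$, both $Y$ and its complement are connected. These arcs therefore form a minimal cut, which is a circuit containing $u$. For (c), order the strongly connected components topologically. Let $\pi_v$ be the sum of $\ell$ over all arcs whose head lies in the component of $v$ or in an earlier one. The tension of $\pi$ lies between $\ell$ and $\sigma$.

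\emph{Rank at most $7$.} The members take at most $3^7$ different values. Group equal members and enumerate the circuits among one representative per group in constant time. This settles (a) and (b), each circuit having at most eight members. For (c), add up one circuit through each $u\in U^\circ$ with coefficient $\ell_u$. No entry exceeds $\sigma$.
\end{proof}

We next describe what a piece can send through an interface $S$. Call the signed members of $S$ its \emph{spokes}. If $S=\{v_1,v_2,v_3\}$, the spokes
\[
 v_1,\ -v_3,\ v_2,\ -v_1,\ v_3,\ -v_2
\]
are the vertices of a hexagon in cyclic order. The difference of two adjacent spokes is a spoke. The sum of two distinct non-adjacent spokes is a spoke or zero. If $|S|=1$, we regard its two spokes as non-adjacent.

Every $d\in\spn S$ has a unique \emph{standard form} as a positive combination of no spoke, one spoke, or two adjacent spokes. We say that $d$ \emph{uses} these spokes, and write $\|d\|$ for the sum of their coefficients. This is the norm whose unit ball is the convex hull of the spokes. If $d$ is an integral combination of spokes, then its standard form has integral coefficients.

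\begin{lemma}\label{le:interface}
Let $S$ be an interface contained in a unimodular system $E$.
\begin{itemize}
\item[(a)] No circuit of a list over $E$ contains two adjacent spokes of $S$.
\item[(b)] Let $U$ be a list over $E\setminus S$, and let $f\ge0$ satisfy $d=\sum_{u\in U}f_uu\in\spn S$. Then every spoke used by $d$ lies in $\cone U$. Moreover, every $u$ with $f_u>0$ belongs to $U^\circ$ or to $(U\cup\{-r\})^\circ$ for some spoke $r$ used by $d$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that a circuit $C$ contains adjacent spokes $r$ and $r'$. Its members sum to zero, so
\[
 r-r'=2r+\sum_{u\in C\setminus\{r,r'\}}u.
\]
This expresses a spoke in terms of the linearly independent set $C\setminus\{r'\}$ with a coefficient $2$, contrary to unimodularity. This proves (a).

For (b), the standard form of $d$ extends $f$ to a dependency of $U\cup\{-r\mid d\text{ uses }r\}$. Write it as a positive combination of circuits. By (a), each circuit contains at most one of the added members. Every added member and every $u$ with $f_u>0$ lies in one of these circuits, which gives both claims.
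\end{proof}

\subsection{Obtaining a Relative-Interior Solution}

Fix a decomposition of $V$ and a list $W$ over $V$. Choose any node as the top of the tree. Let $S_t$ be the interface between $t$ and its parent, which is taken to be empty at the top. Let $W_t$ be the part of $W$ assigned to $t$, and $W^t$ the part assigned to the subtree of $t$.

Algorithm~\ref{al:tu} makes four passes over the tree. The first replaces each subtree by the spokes $R_t$ that it can generate. The second selects the spokes $R_t^*$ that the rest of the tree can cancel. In the third, each subtree covers its members by a non-negative combination and reports the amount $k_r$ of each spoke that this produces. The parent may end up using more than was reported, and the fourth pass supplies the difference. Spokes of different interfaces are distinct members, so the notation $k_r$ and $h^r$ is unambiguous.

\begin{algorithm}[t]
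\Input{decomposition of a unimodular system $V$, list $W$ over $V$}
\Output{integral dependency of $W$ with support $W^\circ$}
\ForEach{node $t$, children first}{
 Let $U_t$ be the union of $W_t$ and the sets $R_c$ of all children $c$.\\
 Let $R_t$ be the set of spokes $r$ of $S_t$ with $-r\in(U_t\cup\{-r\})^\circ$.\\
 For each $r\in R_t$, find a circuit of $U_t\cup\{-r\}$ containing $-r$. Let $h^r\in\{0,1\}^{U_t}$ indicate its other members.}
\ForEach{node $t$, parents first}{
 Let $R^*_t=R_t\cap U_p^*$ where $p$ is the parent ($R_t^*=\emptyset$ at the top).\\
 Let $\mathcal L_t$ consist of the list $U_t$ and the lists $U_t\cup\{-r\}$, $r\in R_t^*$.\\
 Let $U_t^*$ be the set of $u\in U_t$ with $u\in L^\circ$ for some $L\in\mathcal L_t$. Allot each such $u$ to one such $L$.}
\ForEach{node $t$, children first}{
 Set $\ell_u=1$ for $u\in W_t\cap U_t^*$, and $\ell_r=k_r$ for $r\in R_c^*$ and each child $c$.\\
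 Apply Lemma~\ref{le:basic}(c) to each $L\in\mathcal L_t$, with lower bound $\ell$ on the members allotted to $L$ and zero elsewhere. If $L=U_t\cup\{-r\}$, prescribe $u_0=-r$ and let $k_r$ be the resulting coefficient of $-r$.\\
 Let $a^t$ be the sum of these dependencies, restricted to $U_t$. Set $k_r=0$ for $r\in R_t\setminus R_t^*$.}
\ForEach{node $t$, parents first}{
 Let $d_t=\sum_{r\in R_t}(f^p_r-k_r)\,r$ where $p$ is the parent ($d_t=0$ at the top).\\
 Write $d_t=\sum_r\lambda_rr$ in standard form and set $f^t=a^t+\sum_r\lambda_rh^r$.}
\Return{the vector $f$ that agrees with $f^t$ on $W_t$ for every $t$}
\caption{Computing a dependency of maximal support.}\label{al:tu}
\end{algorithm}

\begin{lemma}\label{le:complete}
After the second pass of Algorithm~\ref{al:tu}, $W^\circ\cap W_t\subseteq U_t^*$ for every node $t$.
\end{lemma}
\begin{proof}
Note that $R_t$ is the set of spokes of $S_t$ that lie in $\cone U_t$. Fix a dependency $\varphi$ of $W$ and put $e_t=\sum_{w\in W^t}\varphi_ww$. This vector is the negative of the corresponding sum over $W\setminus W^t$, so $e_t\in\spn S_t$ by (D2). Also,
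\begin{equation}\label{eq:et}
 e_t=\sum_{w\in W_t}\varphi_ww+\sum_{c\text{ child of }t}e_c.
\end{equation}

We first show, children first, that $e_t$ uses only spokes from $R_t$. If this holds for the children, then substituting their standard forms into~\eqref{eq:et} expresses $e_t$ as a non-negative combination of $U_t$. The first claim of Lemma~\ref{le:interface}(b) completes the step.

We next show, parents first, that $e_t$ uses only spokes from $R_t^*$. At the top, $e_t=0$. If the statement holds for $t$, then the second claim of Lemma~\ref{le:interface}(b) shows that every member with a positive coefficient in the same combination lies in $U_t^*$. These members include the spokes used by each $e_c$, so the induction continues. They also include every $w\in W_t$ with $\varphi_w>0$.
\end{proof}

\begin{theorem}\label{th:dependency}
For a system with $N$ members and the decomposition of Lemma~\ref{le:tree}, Algorithm~\ref{al:tu} runs in $O(N)$ time. It returns an integral dependency of $W$ with support $W^\circ$ and entries $O(N^2)$. If there is only one piece, the entries are $O(N)$.
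\end{theorem}
\begin{proof}
Consider the third pass, and let $\sigma_t$ be the sum of the lower bounds $\ell$ at $t$. Each bound is used in exactly one call, so Lemma~\ref{le:basic}(c) gives
\begin{equation}\label{eq:third}
 \sum_{u\in U_t}a^t_uu=\sum_{r\in R_t}k_rr,\qquad
 a^t\ge\ell\text{ on }U_t^*,\qquad
 \|a^t\|_\infty\le3\sigma_t,\qquad
 \sum_{r\in R_t}k_r\le\sigma_t.
\end{equation}
The last inequality, applied to the children, yields $\sigma_t\le|W_t|+\sum_c\sigma_c$. Hence $\sigma_t\le|W^t|\le2N$.

Now consider the fourth pass at a node $t$ with parent $p$. For $r\in R_t$, we have $f^p_r\ge a^p_r\ge k_r$. Thus $d_t$ is a non-negative integral combination of $R_t$, and so lies in $\cone U_t$. By Lemma~\ref{le:interface}(b), it uses only spokes from $R_t$. The required vectors $h^r$ therefore exist, and $f^t$ is integral and non-negative. Since $\sum_uh^r_uu=r$, we obtain from~\eqref{eq:third} that
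\[
 \sum_{w\in W_t}f^t_ww+\sum_{c\text{ child of }t}\ \sum_{r\in R_c}f^t_rr
 =\sum_{r\in R_t}k_rr+d_t=\sum_{r\in R_t}f^p_rr.
\]
At the top, the right-hand side is zero. When we sum these equations over all nodes, the spokes cancel and leave $\sum_{w\in W}f_ww=0$. By Lemma~\ref{le:complete}, $f_w\ge1$ for every $w\in W^\circ$. The support of $f$ is thus exactly $W^\circ$.

It remains to bound the entries. Let $c$ be a child of $t$ and let $r\in R_t$. The members of $R_c$ on which $h^r$ equals one form a proper subset of a circuit, because that circuit also contains $-r$. They are linearly independent, so there are at most two of them. By Lemma~\ref{le:interface}(a), applied to $S_c\subseteq E_t$, they are not adjacent. Their sum is therefore a spoke or zero, and has norm at most one. The triangle inequality gives
\[
 \|d_c\|\le\sum_{r'\in R_c}(a^t_{r'}-k_{r'})+\|d_t\|\le36N+\|d_t\|.
\]
The tree has at most $N$ nodes, so $\|d_t\|\le36N^2$ and $\|f^t\|_\infty\le6N+36N^2$. With one piece, $d_t=0$.

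Each node makes a bounded number of calls to Lemma~\ref{le:basic}, on lists over $E_t$. The total time is $O(N+\sum_t|E_t|)=O(N)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $A\in\{0,\pm1\}^{n\times m}$ be totally unimodular. From $A$ alone, one can build in polynomial time a data structure of size $O(m+n)$ with the following property. For any $b$ and $\theta$, given optimal solutions $\mu$ and $\alpha$ of~\eqref{eq:lp} and the slacks $s$, it computes points $\mu'$ and $\alpha'$ in the relative interiors of the primal and dual optimal sets, deterministically and in $O(m+n)$ time.

If $\mu$, $\alpha$, and $\theta$ are integral, then $\mu'$ and $\alpha'$ have a common denominator $K=O((m+n)^2)$. In particular, all their positive primal values and slacks are at least $1/K$.
\end{theorem}
\begin{proof}
Store decompositions of the columns of $A$ and of the columns of $[A^\top\ I]$.

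For the primal, let $W$ contain $+A_j$ whenever $s_j=0$, and $-A_j$ whenever $\mu_j>0$. Given a dependency of $W$, let $g_j$ be the coefficient of $+A_j$ minus that of $-A_j$, where absent members count as zero. This maps the dependencies onto the primal directions. For $j\in J$, only $+A_j$ is present. A dependency with support $W^\circ$ therefore gives a maximal primal direction.

For the dual, take every column of $A^\top$ with both signs. Take the $j$-th column of $I$ with sign $+$ whenever $\mu_j=0$, and with sign $-$ whenever $s_j>0$. The same argument gives a maximal dual direction.

By Theorem~\ref{th:dependency}, both directions are found in $O(m+n)$ time and have integral entries of magnitude $O((m+n)^2)$. Now apply Proposition~\ref{pr:step}, noting that $\kappa=1$ for integral input.
\end{proof}

If $s$ is not supplied, one pass over the nonzeros of $A$ computes it, so the time remains linear in the input size.

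\begin{example}[The LAP]
Here $A$ is the incidence matrix of a bipartite graph of vertices and labels. Direct each edge from its vertex to its label. The kernel of $A$ consists of the circulations, so the first system is graphic. Next, add a node $o$ with an arc to each vertex and an arc from each label. Setting $\pi_o=0$, $\pi_v=y_v$ for vertices, and $\pi_l=-y_l$ for labels identifies the kernel of $[A^\top\ I]$ with the tensions. So the second system is cographic. The dummy-label and slack columns of the incomplete LAP are further arcs at $o$, and network flow problems are handled in the same way.

In these cases Theorem~\ref{th:main} needs no preprocessing and contains~\cite[Theorem~4]{DS}, with $K=O(m+n)$. The algorithm of~\cite{DS} has no such bound. Suppose that there are $k\ge2$ vertices and labels, vertex $i$ may take label $i$ and, if $i<k$, label $i+1$, and all costs and initial dual values are zero. That algorithm halves its step at each component and leaves slack $2^{1-k}$ on the pair $(1,2)$.
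\end{example}

\section{Generalized Networks: Reduction to Negative-Cycle Detection}\label{se:gain}

We now let $A$ be any real matrix with at most two nonzeros per column. This covers generalized flows and the LP relaxation of the generalized assignment problem. On the dual side, it covers optimization over systems with two variables per inequality.

\subsection{Complementary Pairs in Gain Graphs}

A \emph{gain graph} is a directed graph with a number $\gamma_e>0$ on each arc. Node values $x$ are \emph{feasible} if $x_u\le\gamma_ex_v$ for every arc $e=(u,v)$. An arc is \emph{tight} if equality holds. A \emph{potential} is a feasible $x$ with all entries positive. A flow $f\ge0$ is \emph{balanced} if
\[
 \sum_{e=(u,v)}f_e(\one_u-\gamma_e\one_v)=0,
\]
where $\one_u$ is a unit vector. Thus $f_e$ units leave $u$ and $\gamma_ef_e$ units arrive at $v$. A balanced $f$ and a feasible $x$ form a \emph{complementary pair} if $f_e>0$ on every tight arc.

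The gain of a directed cycle is the product of the gains of its arcs. The cycle is \emph{absorbing} if its gain is below one, and \emph{generating} if its gain is above one. The \emph{potential problem} asks for either a potential or an absorbing cycle. After taking logarithms, this is the usual task of finding shortest-path potentials or a negative cycle, so exactly one of the two exists.

\begin{example}
Unlike in the LAP, strongly connected components do not determine which arcs are always tight. Take an arc $(1,2)$ of gain $1$ and an arc $(2,1)$ of gain $2$. They form a cycle, yet neither is tight at $x=(2,3)$. If we add a second arc $(2,1)$ of gain $1/2$, then only $x=0$ is feasible, and $f=(3,1,2)$ is balanced.
\end{example}

\begin{lemma}\label{le:positive}
Given a potential for each strongly connected component of a gain graph, one can find a complementary pair with $x>0$ in linear time.
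\end{lemma}
\begin{proof}
Visit the components in topological order, and scale each potential up until all arcs entering the component are satisfied. This gives a potential $p$ of the whole graph. Let $\delta>0$ be the minimum of $\gamma_ep_v/p_u-1$ over the non-tight arcs, or $\delta=1$ if there are none.

Number the strongly connected components of the subgraph of tight arcs in topological order, starting from one. Let $i(v)$ be the number of the component of $v$, let $\nu$ be the number of nodes, and set
\[
 x_v=p_v\bigl(1+\delta\,i(v)/\nu\bigr).
\]
This is a multiplicative version of the shifts in~\cite{DS,OV}. An arc that was not tight satisfies $x_u\le(1+\delta)p_u\le\gamma_ep_v<\gamma_ex_v$. An arc that was tight stays satisfied, and it stays tight exactly when $i(u)=i(v)$.

By Lemma~\ref{le:basic}(c), the arcs that stay tight carry an ordinary circulation $c$ that is positive on all of them. Set $f_e=c_e/p_u$ on these arcs and $f_e=0$ elsewhere. Then $\gamma_ef_e=c_e/p_v$ on these arcs, so $f$ is balanced.
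\end{proof}

\begin{lemma}\label{le:gain}
A complementary pair of any gain graph can be found in linear time plus two potential problems per strongly connected component, each of the size of that component.
\end{lemma}
\begin{proof}
The \emph{reverse} of a gain graph has all arcs reversed and all gains inverted. Solve the potential problem for each component and for its reverse. This yields one absorbing cycle in every component that has any, and likewise one generating cycle.

Let $X$ be the set of nodes from which an absorbing cycle is reachable. Let $Y$ be the set of nodes reachable from a generating cycle. Partition the nodes into
\[
 P^-=X\setminus Y,\qquad P^0=X\cap Y,\qquad P^+=\text{the complement of }X.
\]
Each part is a union of components. No arc enters $X$ and no arc leaves $Y$. Hence every arc between different parts leads forward in the order $P^-,P^0,P^+$. We find a complementary pair within each part, with $x$ negative, zero, and positive, respectively. The arcs between parts then satisfy their inequalities strictly and receive zero flow.

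The part $P^+$ contains no absorbing cycle, so Lemma~\ref{le:positive} applies. The part $P^-$ contains no generating cycle, so the lemma gives a pair $(f',x')$ for its reverse. Because $\one_v-\gamma_e^{-1}\one_u=-\gamma_e^{-1}(\one_u-\gamma_e\one_v)$, we may take $x=-x'$ and $f_e=f'_e/\gamma_e$.

On $P^0$, set $x=0$. We need a balanced flow that is positive on all arcs inside $P^0$. Put one unit on each of them, which leaves an excess or a deficit at some nodes. Every node of $P^0$ reaches one of the stored absorbing cycles. Such a path and its cycle lie in both $X$ and $Y$, hence in $P^0$. Choose one base node on each stored absorbing cycle in $P^0$, and a forest leading from all of $P^0$ to these bases. Push all excesses along the forest, starting at the leaves. If an excess $q$ collects at a base whose cycle has gain $\Gamma<1$, remove it by sending $q/(1-\Gamma)$ units around that cycle.

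Similarly, every node of $P^0$ is reachable within $P^0$ from a stored generating cycle. Supply the deficits along a forest leading out of base nodes on these cycles. If a deficit $q$ collects at a base whose cycle has gain $\Gamma>1$, remove it by sending $q/(\Gamma-1)$ units around that cycle. We have only added flow, so $f$ is positive and balanced. Stored cycles of the same kind are disjoint, so the time is linear.
\end{proof}

\subsection{Reduction of the Linear Program to a Gain Graph}

The two nonzeros of a column may have the same sign. We deal with this by the standard device of keeping a positive and a negative copy of each variable~\cite{HMNT}.

\begin{theorem}\label{th:gain}
Let $A\in\R^{n\times m}$ have at most two nonzeros per column. Given optimal solutions of~\eqref{eq:lp}, one can compute points in the relative interiors of both optimal sets in $O(m+n)$ time plus the time for potential problems with at most $8m$ arcs in total. If the nonzeros within each column have equal absolute values, the total time is $O(m+n)$.
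\end{theorem}
\begin{proof}
As before, let $W$ contain $+A_j$ whenever $s_j=0$, and $-A_j$ whenever $\mu_j>0$. Form a gain graph whose nodes are the $2n$ signed unit vectors of $\R^n$. Write each nonzero $w\in W$ as $w=pu+qv$ with nodes $u,v$ and numbers $p,q>0$. If $w$ has a single nonzero, take $u=v$ and $p=q$. Introduce the arcs
\[
 e=(u,-v)\ \text{ with gain } q/p,\qquad e'=(v,-u)\ \text{ with gain } p/q.
\]
There are at most $4m$ arcs. Compute a complementary pair $(f,x)$ by Lemma~\ref{le:gain}, and set
\[
 \varphi_w=f_e/p+f_{e'}/q,\qquad y_i=x_{\one_i}-x_{-\one_i}.
\]
For zero vectors $w$, set $\varphi_w=1$.

Apply to the balance equation the linear map that sends the unit vector of each node to the node itself. The terms of $e$ and $e'$ become $f_ew/p$ and $f_{e'}w/q$. Hence $\sum_w\varphi_ww=0$. Furthermore,
\[
 y^\top w=(px_u-qx_{-v})+(qx_v-px_{-u})\le0,
\]
since both brackets are non-positive. If $\varphi_w=0$, then neither arc is tight, and $y^\top w<0$.

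Define $g$ from $\varphi$ as in the proof of Theorem~\ref{th:main}, and let $z=-A^\top y$. Then $g$ and $(y,z)$ are directions with $g_j+z_j>0$ for all $j\in J$. Propositions~\ref{pr:compl} and~\ref{pr:step} give the required points. In the case of equal absolute values, all gains are one, and the constant vector solves every potential problem.
\end{proof}

Hair, Li, Li, and Zhang~\cite{HLLZ} give a randomized algorithm that computes single-source shortest paths in $m^{1+o(1)}$ time, with high probability, in a graph with $m$ arcs, real lengths, and no negative cycle.

\begin{corollary}
On a real RAM with logarithms and exponentials, the points in Theorem~\ref{th:gain} can be computed in $(m+n)^{1+o(1)}$ time with high probability.
\end{corollary}
\begin{proof}
Give each arc the length $\ln\gamma_e$ and add a source with a zero-length arc to every node. If the distances $D$ exist, then $x_v=\exp(-D_v)$ is a potential. Run the algorithm of~\cite{HLLZ} up to its time bound and check the resulting potential. With $O(\log(m+n))$ repetitions, failure means with high probability that a negative cycle exists.

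To find the cycle, use binary search for a $k$ such that the test succeeds on the subgraph induced by the first $k-1$ nodes and fails on the first $k$ nodes. Every negative cycle of the latter subgraph passes through node $k$. The potential of the former makes all lengths away from node $k$ non-negative, so Dijkstra's algorithm finds such a cycle.
\end{proof}

\subsection{Limits of the Extension}

\begin{proposition}\label{pr:limits}
Consider the task of computing a point in the relative interior of the dual optimal set of~\eqref{eq:lp} from a given optimal pair.
\begin{itemize}
\item[(a)] Deciding whether a gain graph has a potential, and finding one if so, reduces in linear time to this task with at most two nonzeros per column.
\item[(b)] Solving an arbitrary system of linear inequalities reduces in linear time to this task with at most three nonzeros per column.
\end{itemize}
\end{proposition}
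\begin{proof}
In both parts, take $b=0$ and $\theta=0$. Then $(\mu,\alpha)=(0,0)$ is optimal, and the dual optimal set is the cone $\{\alpha\mid A^\top\alpha\le0\}$.

For (a), use the inequalities $\alpha_u\le\gamma_e\alpha_v$ and $\alpha_v\ge0$. A relative-interior point has all entries positive if and only if some point of the cone does, that is, if and only if a potential exists.

For (b), replace the system $Cx\le d$ by $Cx-\tau d\le0$, $\tau\ge0$. As long as some inequality $\sum_{i=1}^kc_i\xi_i\le0$ has $k>3$ terms, introduce a new variable $\eta$ and replace the inequality by $c_1\xi_1+c_2\xi_2\le\eta$ and $\eta+\sum_{i\ge3}c_i\xi_i\le0$. The original system is solvable if and only if $\tau>0$ at a relative-interior point, and then $x/\tau$ solves it.
\end{proof}

\section{Conclusion}

Either structural property of the assignment matrix is enough to move an optimal pair to the relative interior quickly. Total unimodularity gives linear time once the matrix has been decomposed. This suits iterative methods such as block-coordinate ascent, in which the same matrix is used many times with changing costs. Two nonzeros per column give almost-linear time without preprocessing, and a linear bound would imply linear-time detection of absorbing cycles.

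We have not implemented the algorithms. The main question left open is whether the preprocessing in Theorem~\ref{th:main} can be avoided, or carried out in time nearly linear in the number of nonzeros.

\end{document}
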